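\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rX}{\mathrm{X}}

\title{Global Stability of the 802.11 Mean Field Model\\ Beyond Mild Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a saturated single-cell 802.11 network with geometric backoff and finitely many backoff stages. The decoupling assumption is asymptotically valid in stationary regime if the mean field ordinary differential equation (ODE) is globally stable. For identical nodes, Cho, Le Boudec and Jiang proved global stability when all scaled attempt rates are at most $1$. We raise this bound to $3/2$, for any number of stages and any ordering of the rates, and show that no bound above $4$ is possible. We also show that a bound on the spread, the largest rate minus the smallest, can replace the bound on the rates. A spread of at most $1$ suffices at every load. Any fixed spread below $2$ suffices when the rates are large enough, and here $2$ cannot be replaced by a number above $e$. Finally, we give an explicit stability condition for the two-class model with AIFS differentiation. It confirms the conjecture of the same authors when the rates within each class differ by a factor of at most two. The general conjecture is not settled here.
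\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} usual way to compute the throughput of an 802.11 cell is to solve a fixed point equation (FPE), due to Bianchi \cite{Bianchi} and generalized by Kumar \emph{et al.} \cite{Kumar}. The FPE rests on the \emph{decoupling assumption}: the nodes back off independently and see a constant collision probability.

Mean field theory gives this assumption a precise meaning. Suppose that each of $N$ nodes, when in backoff stage $k\in\{0,\dots,K\}$, transmits in a slot with probability $q_k/N$. As $N\to\infty$, the fractions of nodes in the stages follow an ODE whose equilibria correspond to the solutions of the FPE \cite{BLB,BMP,SGK}. Bena\"im and Le Boudec \cite{BLB} showed that if all trajectories converge to one equilibrium, then the stationary law of these fractions concentrates on it, and any fixed number of nodes become independent. They also showed that uniqueness of the equilibrium is not enough.

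Global stability was proved by Bordenave \emph{et al.} \cite{BMP} for $K=\infty$, $q_k=q_0/2^k$ and $q_0<\ln2$, and by Sharma \emph{et al.} \cite{SGK} for $K=1$; see Duffy \cite{Duffy} for a survey. For arbitrary finite $K$ and arbitrary rates, the best published result we know is Theorem~1 of Cho, Le Boudec and Jiang \cite{CLJ}. It gives global stability under the mild intensity condition
\begin{equation}
q_k\le1\quad\text{for all }k. \tag{MINT}\label{mint}
\end{equation}
The same authors derived an ODE for two service classes and conjectured that \eqref{mint} makes it globally stable too. Small populations \cite{BK} and attempt probabilities that do not scale with $N$ \cite{CMB} lead to other phenomena, which we do not study.

The constant in \eqref{mint} comes from the method of proof. At aggregate attempt rate $u$, successes occur at rate $ue^{-u}$. The comparison arguments of \cite{BMP,CLJ} need this function to be increasing, and it stops increasing at $u=1$. This paper addresses the following question.

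\smallskip
\noindent\textsl{Does global stability survive, for arbitrary rate sequences, when more attempts can mean fewer successes?}
\smallskip

We show that it does. Write $a=\min_kq_k$ and $b=\max_kq_k$. For identical nodes, the ODE is globally stable whenever $b\le3/2$ (Theorem~\ref{th:int}), however large $K$ and $b/a$ may be. A second criterion (Theorem~\ref{th:spread}) allows arbitrarily large rates. Together they show that $b-a\le1$ suffices at every load, and that $b-a\le\delta$ suffices for any $\delta<2$ once $a$ is large enough. Examples with several equilibria show that $3/2$ cannot be raised above $4$, and that $2$ cannot be raised above $e$.

For two classes we obtain an explicit condition that does not depend on the AIFS gap or on the numbers of stages (Theorem~\ref{th:edca}). It proves the conjecture of \cite{CLJ}, even with $3/2$ in place of $1$, when the rates within each class differ by a factor of at most two.

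Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} treats identical nodes, and Section~\ref{sec:edca} treats service differentiation. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:end} lists what remains open. The numerical estimates are in the Appendix.

\section{The Mean Field Model}\label{sec:model}

\subsection{The ODE}

We use the model of \cite{CLJ}: one cell, saturated nodes, an error-free channel and geometric backoff. Fix a finite $K$ and rates $q_0,\dots,q_K>0$. Put
\[
\gamma(u)=1-e^{-u},\qquad S(u)=ue^{-u}.
\]
The state is a probability vector $\phi=(\phi_0,\dots,\phi_K)$, and $u=\sum_kq_k\phi_k\in[a,b]$ is the aggregate attempt rate. The ODE is
\begin{equation}\label{ode}
\begin{aligned}
\dot\phi_0&=S(u)+\gamma(u)q_K\phi_K-q_0\phi_0,\\
\dot\phi_k&=\gamma(u)q_{k-1}\phi_{k-1}-q_k\phi_k,\qquad 1\le k\le K.
\end{aligned}
\end{equation}
We call an ODE \emph{globally stable} if it has a Lyapunov stable equilibrium to which every solution converges.

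A \emph{complete solution} is one that stays in the state space for all $t\in\R$. To prove global stability it suffices to show that a single equilibrium is the only complete solution. Indeed, the images of the compact state space under the flow decrease with time, and their intersection consists of points on complete solutions. The images therefore shrink to the equilibrium. This gives uniform convergence and hence Lyapunov stability.

\subsection{Equilibrium Points}

Extend $q_k$ to all $k\ge0$ with period $K+1$, and define
\[
X_k(u)=S(u)\gamma(u)^k,\qquad M(u)=\sum_{k\ge0}\frac{X_k(u)}{q_k}.
\]
Note that $\sum_{k\ge0}X_k(u)=u$. At an equilibrium $\phi_k$ is proportional to $\gamma(u)^k/q_k$, and $u$ solves the FPE
\[
u=\frac{\sum_{k=0}^K\gamma(u)^k}{\sum_{k=0}^K\gamma(u)^k/q_k}.
\]
By periodicity, both sums may be extended to all $k\ge0$. So equilibria correspond one-to-one to the roots of $M(u)=1$. A root exists because $u/b\le M(u)\le u/a$.

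\subsection{Counting Collisions Since the Last Success}

It is convenient not to reset the stage index after stage $K$. Given a complete solution, define
\[
x_0(t)=\int_{-\infty}^tq_0e^{-q_0(t-r)}S(u(r))\,dr,\qquad
x_k(t)=\int_{-\infty}^tq_ke^{-q_k(t-r)}\gamma(u(r))x_{k-1}(r)\,dr\quad(k\ge1).
\]
Thus $x_k$ is the attempt rate of the nodes that have collided $k$ times since their last success. We have $0\le x_k\le\gamma(b)^k$ and
\begin{equation}\label{flux}
\dot x_k=q_kF_k,\qquad F_0=S(u)-x_0,\qquad F_k=\gamma(u)x_{k-1}-x_k\quad(k\ge1).
\end{equation}
The geometric bound justifies termwise differentiation of the series below.

\begin{lemma}[Unrolling]\label{lem:unroll}
For a complete solution, $\phi_j=\sum_{k\equiv j}x_k/q_k$, where the congruence is modulo $K+1$. Consequently
\begin{equation}\label{cons}
\sum_{k\ge0}x_k=u,\qquad\sum_{k\ge0}\frac{x_k}{q_k}=1,\qquad\sum_{k\ge0}F_k=0,\qquad\dot u=\sum_{k\ge0}q_kF_k.
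\end{equation}
\end{lemma}

\begin{proof}
Regard $u(t)$ as given. Then $\phi$ and the vector of these sums both solve the linear system \eqref{ode}. Their difference $\psi$ satisfies, almost everywhere,
\[
\frac d{dt}\|\psi\|_1\le-e^{-u}\sum_jq_j|\psi_j|\le-ae^{-b}\|\psi\|_1 .
\]
Since $\psi$ is bounded on $\R$, it vanishes. This gives the first two identities in \eqref{cons}, and differentiating them gives the others.
\end{proof}

\section{Validation of Decoupling Beyond Mild Intensity}\label{sec:main}

\subsection{Main Result}

We replace \eqref{mint} by the relaxed intensity condition
\begin{equation}
q_k\le3/2\quad\text{for all }k.\tag{RINT}\label{rint}
\end{equation}
Three lemmas prepare the theorem. The first improves the uniqueness statement of \cite[Lemma 2]{CLJ} from $b\le1$ to $b\le4$.

\begin{lemma}[Uniqueness up to Intensity Four]\label{lem:uniq}
If $b\le4$, then $M(u)=1$ has exactly one root.
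\end{lemma}

\begin{proof}
Write $M(u)=u/4+S(u)T(u)$, where $T(u)=\sum_{k\ge0}(1/q_k-1/4)\gamma(u)^k$. If all $q_k=4$, the claim is clear. Otherwise $T'>0$ by periodicity. At any root,
\[
M'(u)=\frac14+\Big(\frac1u-1\Big)\Big(1-\frac u4\Big)+S(u)T'(u)=\frac{(u-2)^2}{4u}+S(u)T'(u)>0 .
\]
So there is only one root.
\end{proof}

The next lemma extracts what monotonicity can still give. It is in the spirit of the comparison arguments of \cite{BMP,CLJ}. Its proof uses the classical $\ell^1$ contraction of conservative order-preserving systems \cite{CT}.

\begin{lemma}[Lower Barrier]\label{lem:bar}
Let $U=\sup_tu(t)$ for a complete solution. If $U\le1$, the solution is an equilibrium. If $U>1$ and $v\in(0,1)$ is defined by $S(v)=S(U)$, then $x_k(t)\ge X_k(v)$ for all $k$ and $t$. In particular $u(t)\ge v$.
\end{lemma}

\begin{proof}
Take any $v\in(0,1]$ such that
\begin{equation}\label{sign}
\big(S(u(t))-S(v)\big)\big(u(t)-v\big)\ge0\quad\text{for all }t.
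\end{equation}
Put $y_k=x_k-X_k(v)$ and $y_{-1}=0$. Then $\sum_ky_k=u-v$ and
\[
\dot y_k/q_k=\gamma(v)y_{k-1}-y_k+\iota_k,
\]
where $\iota_0=S(u)-S(v)$ and $\iota_k=(\gamma(u)-\gamma(v))x_{k-1}$ for $k\ge1$. Every $\iota_k$ has the sign of $u-v$ or is zero, and $\sum_k\iota_k=e^{-v}(u-v)$.

Let $P_\pm=\sum_ky_k^\pm/q_k$ and $Z=\min(P_+,P_-)$. The difference $P_+-P_-=1-M(v)$ is constant. Hence, almost everywhere,
\[
2\dot Z=\frac d{dt}\sum_k\frac{|y_k|}{q_k}\le-e^{-v}\Big(\sum_k|y_k|-\Big|\sum_ky_k\Big|\Big)
=-2e^{-v}\min\Big(\sum_ky_k^+,\sum_ky_k^-\Big)\le-2ae^{-v}Z .
\]
As $Z$ is bounded on $\R$, it vanishes. Since $P_+-P_-$ is constant, either $y_k(t)\ge0$ for all $k,t$, or $y_k(t)\le0$ for all $k,t$.

If $U\le1$, then \eqref{sign} holds for every $v\in(0,1]$. So $u$ crosses no level and is constant. Then $x_k=X_k(u)$, which is an equilibrium. If $U>1$, then \eqref{sign} holds for the $v$ in the statement. The second alternative would give $U\le v$, so the first holds.
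\end{proof}

If every $X_k$ were increasing, the functions $X_k^{-1}$ would yield a Lyapunov function. On the range we need, $X_0$ and $X_1$ are not increasing, so we replace them. Put
\[
J=[5/8,\,3/2],\qquad g=0.777>\gamma(3/2),\qquad\mu_k=0.07\,g^k .
\]
For $z\in J$ define
\[
A_0(z)=\mu_0z,\qquad A_1(z)=X_1(z)+\int_{5/8}^z\big(\mu_1-X_1'(\xi)\big)^+d\xi,\qquad A_k(z)=X_k(z)\quad(k\ge2).
\]
Extend $A_k$ continuously to $\R$ with constant slope $\mu_k$ outside $J$. On $J$ let $B_k=A_k-X_k$, so that $B_k=0$ for $k\ge2$. Note that $A_1$ has slope at least $\mu_1$ everywhere.

\begin{lemma}[Increasing Substitutes]\label{lem:num}
Each $A_k$ is an increasing bijection of $\R$, and the following hold.
\begin{enumerate}
\item[(i)] $|A_k(z)-A_k(u)|\ge\gamma(u)\,|A_{k-1}(z)-A_{k-1}(u)|$ for all $k\ge1$, $u\in J$ and $z\in\R$.
\item[(ii)] The $A_k$ have Lipschitz constants $L_k$ with $\sum_{k\ge1}L_k\le2.2$.
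\item[(iii)] Under \eqref{rint}, a complete solution with $U>1$ satisfies, for all $t$,
\[
u(t)\in J,\qquad|B_0'(u(t))|\le0.17\,q_0,\qquad|B_1'(u(t))|\le0.051\,q_1 .
\]
\end{enumerate}
\end{lemma}

The proof is in the Appendix. Part (iii) rests on a trade-off: $u$ can be large only if few nodes sit in slow stages, so a large $U$ forces $q_0$ and $q_1$ to be large.

\begin{theorem}[Relaxed Intensity Implies Stability]\label{th:int}
For every finite $K$, \eqref{rint} implies the global stability of \eqref{ode}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:uniq} there is a unique equilibrium, with attempt rate $u^*$. We show that every complete solution equals it. By Lemma~\ref{lem:bar} we may assume $U>1$, so Lemma~\ref{lem:num}(iii) applies. Write $\gamma=\gamma(u(t))\le g$.

\emph{Step 1: the Lyapunov function.} Define
\[
V=\sum_{k\ge0}\frac1{q_k}\left(\int_0^{x_k+B_k(u)}A_k^{-1}(\zeta)\,d\zeta-\int_1^u\xi B_k'(\xi)\,d\xi\right).
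\]
For $k\ge2$, both $x_k$ and the values of $A_k$ on $J$ lie in $[0,g^k]$. Hence $|A_k^{-1}|\le3/2+1/\mu_0$ on $[0,g^k]$. So the series and its termwise derivative converge uniformly, and $V$ is bounded on $\R$.

At a given time put
\[
d_k=x_k-X_k(u),\qquad h_k(d)=A_k^{-1}\big(A_k(u)+d\big)-u,\qquad\eta_k=h_k(d_k).
\]
Then $A_k^{-1}(x_k+B_k(u))=u+\eta_k$. Using \eqref{flux} and $\sum_kF_k=0$, we get
\begin{equation}\label{Vdot}
\dot V=\sum_{k\ge0}\eta_kF_k+\dot u\,\ell,\qquad\ell=\frac{B_0'(u)}{q_0}\eta_0+\frac{B_1'(u)}{q_1}\eta_1 .
\end{equation}
Also $F_0=-d_0=-\mu_0\eta_0$, and $F_k=\gamma d_{k-1}-d_k$ for $k\ge1$.

\emph{Step 2: dissipation.} Let $E_k(d)=\int_0^dh_k\ge0$. Since $h_k$ has slope at least $1/L_k$, strong convexity gives
\[
\eta_kF_k\le E_k(\gamma d_{k-1})-E_k(d_k)-\frac{F_k^2}{2L_k}\qquad(k\ge1).
\]
Lemma~\ref{lem:num}(i) with $z=u+h_{k-1}(d)$ gives $|h_k(\gamma d)|\le|h_{k-1}(d)|$ for every $d$. Integrating, $E_k(\gamma d)\le\gamma E_{k-1}(d)$. Moreover,
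\[
E_0(d_0)=\frac{\mu_0\eta_0^2}2,\qquad E_1(d_1)=\int_0^{\eta_1}zA_1'(u+z)\,dz\ge\frac{\mu_1\eta_1^2}2,\qquad E_k(d_k)\ge\frac{d_k^2}{2L_k}.
\]
Summing over $k$ and using $\gamma\le g$, we obtain
\begin{equation}\label{diss}
\sum_{k\ge0}\eta_kF_k\le-\Big(1-\frac g2\Big)\mu_0\eta_0^2-\frac{1-g}2\mu_1\eta_1^2-(1-g)\sum_{k\ge2}\frac{d_k^2}{2L_k}-\sum_{k\ge1}\frac{F_k^2}{2L_k}.
\end{equation}

\emph{Step 3: the cost of the substitution.} By \eqref{cons}, $\dot u=\sum_k(q_k-\frac34)F_k$. By \eqref{rint}, $|q_k-\frac34|\le\frac34$. Therefore
\begin{equation}\label{cost}
\dot u\,\ell\le\frac34|\ell|\sum_{k\ge0}|F_k|\le\frac34\mu_0|\eta_0||\ell|+\sum_{k\ge1}\frac{F_k^2}{2L_k}+\frac9{32}\,\ell^2\sum_{k\ge1}L_k .
\end{equation}
Insert \eqref{diss} and \eqref{cost} into \eqref{Vdot}. The sums of $F_k^2$ cancel. Lemma~\ref{lem:num} gives $\frac9{32}\sum_{k\ge1}L_k\le0.62$ and $|\ell|\le m$, where $m=0.17|\eta_0|+0.051|\eta_1|$. The terms in $\eta_0$ and $\eta_1$ then add up to at most
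\[
-0.0428\,\eta_0^2-0.006\,\eta_1^2+0.0525\,|\eta_0|\,m+0.62\,m^2 .
\]
Expanding,
\begin{equation}\label{final}
\dot V\le-\big(0.015\,\eta_0^2-0.014\,|\eta_0\eta_1|+0.004\,\eta_1^2\big)-(1-g)\sum_{k\ge2}\frac{d_k^2}{2L_k}.
\end{equation}
The form in parentheses is positive definite, because $0.014^2<4\cdot0.015\cdot0.004$.

\emph{Step 4: conclusion.} Since $V$ is bounded and $|d_k|\le L_k|\eta_k|$, \eqref{final} shows that each $d_k$ is square integrable on $\R$. Each $d_k$ is also Lipschitz in $t$, so it tends to $0$ as $t\to\pm\infty$. By dominated convergence,
\[
M(u(t))=1-\sum_kd_k(t)/q_k\to1 .
\]
Lemma~\ref{lem:uniq} now gives $u(t)\to u^*$, and so $x_k(t)\to X_k(u^*)$, at both ends of the time axis. The nonincreasing function $V$ thus has the same limit at $-\infty$ and at $+\infty$, and is constant. By \eqref{final}, all $d_k$ vanish identically. Hence $u\equiv u^*$, and the solution is the equilibrium.
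\end{proof}

\begin{remark}
The proof uses lower bounds only on $q_0$ and $q_1$, and it obtains them from the dynamics. All other stages may be arbitrarily slow, because their terms in $V$ contribute nothing to $\ell$. Sums of convex functions of the coordinates are a familiar source of Lyapunov functions, as in the general relative entropy method \cite{MMP}. The additional ingredients here are the shift by $B_k(u)$ and the estimate \eqref{cost}, which pays for the shift out of the dissipation.
\end{remark}

\subsection{Stability at High Intensity}\label{sec:spread}

If all rates are equal, $u$ is constant and \eqref{ode} is globally stable at any intensity. This suggests bounding the spread $b-a$. We introduce the condition
\begin{equation}
\rho:=\max_{a\le u\le b}\frac{u^2(u-a)(b-u)}{ab\,(1-e^{-u})}<1.\tag{SPRD}\label{sprd}
\end{equation}

Consider one node exposed to a given positive, bounded, continuous load $\lambda(t)$. From stage $k$ it jumps to $k+1$ (modulo $K+1$) at rate $q_k\gamma(\lambda)$, and to $0$ at rate $q_ke^{-\lambda}$. Let $p(t)$ be its law. Equation \eqref{ode} is the case $\lambda=\sum_kq_kp_k$.

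We measure the sensitivity of $p$ by Fisher information. Bounding the response of a Markov chain in this way is an established idea; see, for example, \cite{DKPP}.

\begin{lemma}[Fisher Information Inequality]\label{lem:fisher}
Let $\lambda$ and a strictly positive law $p$ depend smoothly on a parameter $\theta$. Put $r_k=\partial_\theta\ln p_k$, $\omega=\partial_\theta\lambda$ and
\[
I=\sum_kp_kr_k^2,\qquad R=\sum_kq_kp_k(r_k-r_0-\omega)^2 .
\]
Then $R\ge aI$ and
\[
\dot I\le e^{-\lambda}\Big(\frac{\omega^2}{\gamma(\lambda)}\sum_kq_kp_k-R\Big).
\]
\end{lemma}

\begin{proof}
The bound $R\ge aI$ follows from $\sum_kp_kr_k=0$. Next, $\dot I=\sum_k(2r_k\partial_\theta\dot p_k-r_k^2\dot p_k)$. A transition $i\to j$ of rate $c$ contributes
\[
p_i\big[-c(r_j-r_i)^2+2(\partial_\theta c)(r_j-r_i)\big]
\]
to this sum. Write $s=e^{-\lambda}$, $\gamma=1-s$, $\alpha_k=r_{k+1}-r_k$ and $\beta_k=r_k-r_0$. Then
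\[
\dot I=\sum_kq_kp_k\big[-\gamma\alpha_k^2+2s\omega\alpha_k-s\beta_k^2+2s\omega\beta_k\big].
\]
The bracket is at most $s^2\omega^2/\gamma+s\omega^2-s(\beta_k-\omega)^2$, and $s^2/\gamma+s=s/\gamma$.
\end{proof}

\begin{theorem}[Small Spread Implies Stability]\label{th:spread}
For every finite $K$, \eqref{sprd} implies the global stability of \eqref{ode}. The equilibrium $\phi^*$ satisfies
\[
\|\phi(t)-\phi^*\|_1\le2\chi\,e^{-\kappa t/2},\qquad\kappa=(1-\rho)ae^{-b},\qquad\chi^2=\sum_k\frac{(\phi_k(0)-\phi_k^*)^2}{\phi_k^*}.
\]
\end{theorem}

\begin{proof}
Let $\phi^*$ be any equilibrium; its entries are positive. For $0\le\theta<1$, let $p$ solve \eqref{ode} from $(1-\theta)\phi^*+\theta\phi(0)$. It stays positive because $\dot p_k\ge-bp_k$. Apply Lemma~\ref{lem:fisher} with $\lambda=u=\sum_kq_kp_k$.

Since $\sum_kp_kr_k=0$ and $\sum_kp_k(q_k-u)=0$,
\[
\omega=\sum_kq_kp_kr_k=\sum_kp_k(q_k-u)(r_k-r_0-\omega).
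\]
The Cauchy--Schwarz inequality and the chord bound $1/q_k\le(a+b-q_k)/(ab)$ give
\[
\omega^2\le R\sum_kp_k\frac{(q_k-u)^2}{q_k}=R\,u\Big(u\sum_k\frac{p_k}{q_k}-1\Big)\le R\,\frac{u(u-a)(b-u)}{ab}.
\]
Hence $\dot I\le-e^{-u}(1-\rho)R\le-\kappa I$. Finally, $I(0)\le\chi^2/(1-\theta)$ and $\|\partial_\theta p\|_1\le\sqrt I$. Integrating over $\theta$ gives the bound.
\end{proof}

\begin{corollary}\label{cor:spread}
For every finite $K$, \eqref{ode} is globally stable if $b-a\le1$. For each $\delta<2$ there is an $a_0$, independent of $K$, such that it is globally stable if $a\ge a_0$ and $b-a\le\delta$.
\end{corollary}

\begin{proof}
The function $u^2/\gamma(u)$ is increasing, so
\[
\rho\le\frac{b\,(b-a)^2}{4a\,\gamma(b)}.
\]
This proves the second claim. For the first, use Theorem~\ref{th:int} if $b\le3/2$. If $b>3/2$, then $b/a<3<4\gamma(b)$, so $\rho<1$.
\end{proof}

\section{Stability with Service Differentiation}\label{sec:edca}

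\subsection{The Extended ODE}

We recall the two-class model of \cite[Section IV]{CLJ}. Class $\rX\in\{\rH,\rL\}$ has population share $\sigma^\rX>0$, with $\sigma^\rH+\sigma^\rL=1$. It has stages $0,\dots,K^\rX$ and positive rates $q_k^\rX$, with minimum $a^\rX$ and maximum $b^\rX$. Its occupancies $\phi_k^\rX$ sum to $\sigma^\rX$, and $u^\rX=\sum_kq_k^\rX\phi_k^\rX$. After each busy slot, $\Delta$ slots are reserved for class $\rH$, where $\Delta$ is a nonnegative integer. Put
\[
\gamma^\rC=\gamma(u^\rH+u^\rL),\qquad W=\sum_{i=0}^{\Delta-1}e^{-iu^\rH}+\frac{e^{-\Delta u^\rH}}{\gamma^\rC},\qquad\pi^\rC=\frac{e^{-\Delta u^\rH}}{\gamma^\rC W}.
\]
The collision probability of class $\rH$ is $\gamma^\rH=(1-\pi^\rC)\gamma(u^\rH)+\pi^\rC\gamma^\rC=1/W$. For $k\ge1$,
\begin{equation}\label{eode}
\dot\phi_k^\rH=\gamma^\rH q_{k-1}^\rH\phi_{k-1}^\rH-q_k^\rH\phi_k^\rH,\qquad
\dot\phi_k^\rL=\pi^\rC\big(\gamma^\rC q_{k-1}^\rL\phi_{k-1}^\rL-q_k^\rL\phi_k^\rL\big).
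\end{equation}
The stage-$0$ occupancies are determined by the shares.

\subsection{A Stability Condition}

The factor $\pi^\rC$ only changes the clock of class $\rL$. We therefore bound the response of each class in the supremum norm, which a change of clock preserves.

\begin{lemma}[Response of One Class]\label{lem:gain}
Let $p(t)$, $t\in\R$, be the law of the node of Section~\ref{sec:spread} under a load $\lambda(t)\ge\lambda_->0$. Let $p^*$ be its stationary law under a constant load $\lambda^*\ge\lambda_-$. Put $D=\sup_t|\lambda(t)-\lambda^*|\,\sqrt{b/(a\gamma(\lambda_-))}$. Then, for all $t$,
\[
\|p(t)-p^*\|_1\le D,\qquad\Big|\sum_kq_k\big(p_k(t)-p_k^*\big)\Big|\le\frac{b-a}2D .
\]
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, start the node from $p^*$ at time $t_0$ under the load $\lambda^*+\theta(\lambda-\lambda^*)$. Call its law $p^\theta$. Then $I(t_0)=0$. By Lemma~\ref{lem:fisher}, $\dot I$ is at most a positive multiple of $D^2-I$. So $I\le D^2$, and integrating over $\theta$ gives $\|p^1(t)-p^*\|_1\le D$.

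Every stage jumps to $0$ at rate at least $ae^{-\sup\lambda}$. Hence $p^1(t)\to p(t)$ as $t_0\to-\infty$, which proves the first bound. The second follows because $|q_k-(a+b)/2|\le(b-a)/2$.
\end{proof}

\begin{theorem}[Stability Condition with AIFS]\label{th:edca}
For all finite $K^\rH$, $K^\rL$ and $\Delta$, \eqref{eode} is globally stable if
\[
G:=\sum_{\rX\in\{\rH,\rL\}}\sigma^\rX\,\frac{b^\rX-a^\rX}2\sqrt{\frac{b^\rX}{a^\rX\,\gamma(\sigma^\rX a^\rX)}}<1 .
\]
\end{theorem}

\begin{proof}
The loads seen by the two classes are $\lambda^\rL=u^\rH+u^\rL$ and $\lambda^\rH=-\ln(1-\gamma^\rH)=\ln\frac W{W-1}$. Write
\[
W=\sum_{i\ge0}w_i,\qquad w_i=\exp\big(-iu^\rH-(i-\Delta)^+u^\rL\big).
\]
Since $w_{i+j}\le w_iw_j$,
\[
0\le-\frac{\partial W}{\partial u^\rL}\le-\frac{\partial W}{\partial u^\rH}=\sum_{i\ge0}iw_i=\sum_{i\ge0,\,j\ge1}w_{i+j}\le W(W-1).
\]
So both partial derivatives of each $\lambda^\rX$ lie in $[0,1]$. Also $W\le1/\gamma(u^\rH)$, so $\lambda^\rX\ge u^\rX\ge\sigma^\rX a^\rX$ for both classes.

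An equilibrium exists by Brouwer's theorem, applied to the map that sends $(u^\rH,u^\rL)$ to the stationary attempt rates under the corresponding loads. Mark its quantities by a star. For a complete solution let
\[
\Theta=\sum_\rX\sup_t|u^\rX(t)-u^{\rX*}|.
\]
Then $|\lambda^\rX(t)-\lambda^{\rX*}|\le\Theta$. Apply Lemma~\ref{lem:gain} to $\phi^\rX/\sigma^\rX$. For class $\rL$ use the clock $\int_0^t\pi^\rC$, which is a bijection of $\R$ because $\pi^\rC$ is bounded away from zero. The second bound of the lemma gives $\Theta\le G\Theta$, so $\Theta=0$. The first bound then shows that the solution is the equilibrium.
\end{proof}

\begin{corollary}\label{cor:edca}
If $b^\rX\le3/2$ and $b^\rX\le2a^\rX$ for both classes, then \eqref{eode} is globally stable for all finite $K^\rH$, $K^\rL$ and $\Delta$.
\end{corollary}

\begin{proof}
Put $y^\rX=\sigma^\rX(b^\rX-a^\rX)$. Then $y^\rX\le\sigma^\rX a^\rX$ and $y^\rH+y^\rL\le3/4$. The function $y/\gamma(y)$ is convex, so it is at most $1+0.6y$ on $[0,1]$. Hence the term of class $\rX$ in $G$ is at most $\sqrt{y^\rX(1+0.6y^\rX)/2}$. By the Cauchy--Schwarz inequality, $G^2\le\frac12\cdot\frac34\cdot2.45<1$.
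\end{proof}

\begin{remark}
Corollary~\ref{cor:edca} covers classes whose contention window doubles at most once. It does not cover all rates allowed by \eqref{mint}. On the other hand, Theorem~\ref{th:edca} applies far outside \eqref{mint}: for fixed shares and spreads, $G$ tends to $\frac12\sum_\rX\sigma^\rX(b^\rX-a^\rX)$ as the rates grow.
\end{remark}

\section{Counterexamples That Limit the Constants}\label{sec:ex}

Both examples have identical nodes and use the bistability long known for ALOHA \cite{CH}. Fix an integer $n\ge1$. Let $q_k=a$ for $k<n$, and $q_k=b$ for $n\le k\le K$. As $K\to\infty$, $M$ converges pointwise to
\[
M_\infty(u)=u\Big(\frac{1-\gamma(u)^n}a+\frac{\gamma(u)^n}b\Big).
\]
Suppose that $M_\infty(u_1)>1>M_\infty(u_2)$ for some $u_1<u_2$. Then $M$ satisfies the same inequalities for all large $K$. Since $M(0)=0$ and $M(u)\ge u/b$, there are at least three equilibria, and \eqref{ode} is not globally stable.

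\subsection{Example 1: Intensity Above $4$}

Take any $b>4$ and $n=1$. Define $a$ by $(1/a-1/b)S(2)=1-2/b$. Then $M_\infty(u)=u/b+(1/a-1/b)S(u)$, so
\[
M_\infty(2)=1,\qquad M_\infty'(2)=\frac2b-\frac12<0 .
\]
Points $u_1<2<u_2$ close to $2$ have the required property. Thus Lemma~\ref{lem:uniq} is sharp, and Theorem~\ref{th:int} fails for every bound above $4$.

\subsection{Example 2: Spread Above $e$}

Take any $\delta>e$. Let $b=a+\delta$ and $n=\lceil e^{a+\delta/e}\rceil$. For fixed $y$, as $a\to\infty$,
\[
a\big(M_\infty(a+y)-1\big)=y-\frac{a+y}{a+\delta}\,\delta\,\gamma(a+y)^n\;\longrightarrow\;y-\delta\exp\big(-e^{\delta/e-y}\big).
\]
The limit vanishes at $y=\delta/e$, where its derivative is $1-\delta/e<0$. So suitable $u_1,u_2$ exist for all large $a$. Thus the constant $2$ in Corollary~\ref{cor:spread} cannot be replaced by a number above $e$.

\section{Concluding Remarks with a Conjecture}\label{sec:end}

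The point $u=1$, where the success rate begins to fall, is not a stability boundary of the 802.11 mean field model. For identical nodes, the supremum of the intensity bounds that guarantee global stability for all $K$ and all rate sequences lies in $[3/2,4]$. The corresponding threshold for the spread, in the limit of high intensity, lies in $[2,e]$. By \cite{BLB}, each of our sufficient conditions validates the decoupling assumption in stationary regime as $N\to\infty$.

We have not determined either threshold. We conjecture that the second one equals $e$. We have also not settled the two-class conjecture of \cite{CLJ} for large ratios $b^\rX/a^\rX$. The proof of Theorem~\ref{th:int} does not carry over directly, since the rate at which a class re-enters stage $0$ is no longer a function of the aggregate attempt rate alone.

\appendix[Proof of Lemma~\ref{lem:num}]

\subsection{Preliminary Bounds}

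We have $S'(u)=(1-u)e^{-u}$, which is decreasing and convex on $J$, and $S'(5/8)<0.201$. Also
\[
X_1'(u)=(1-u)e^{-u}+(2u-1)e^{-2u},\qquad X_1''(u)=(u-2)e^{-u}+4(1-u)e^{-2u}.
\]
On $[5/8,1]$ we have $e^uX_1''\le-1+\frac32e^{-5/8}<0$. On $[1,3/2]$,
\[
X_1''(u)\le-(2-u)e^{-3/2}-4(u-1)e^{-3}\le-0.21,
\]
as one checks at the two endpoints of the affine bound. So $X_1'$ decreases on $J$, with $X_1'(5/8)<0.273$ and $X_1'(3/2)>-0.012$. Since $\mu_1=0.05439$, for $0\le\varepsilon\le1/2$ we get
\begin{equation}\label{B1}
0\le B_1'(u)\le(0.067-0.21\varepsilon)^+\qquad\text{for }5/8\le u\le3/2-\varepsilon .
\end{equation}

\subsection{Monotonicity and Part (i)}

Write $[f]=(f(z)-f(u))/(z-u)$ for $u\in J$ and $z\ne u$. We claim that $[A_k]\ge\gamma(u)[A_{k-1}]$ for all $k\ge1$. Outside $J$ the slopes satisfy $\mu_k=g\mu_{k-1}\ge\gamma(u)\mu_{k-1}$. Splitting the increment at an endpoint of $J$, we may therefore assume $z\in J$.

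For $k=1$ the claim follows from $A_1'\ge\mu_1=g\mu_0$. For $k\ge2$,
\[
[A_k]-\gamma(u)[A_{k-1}]=X_{k-1}(z)[\gamma]-\gamma(u)[B_{k-1}].
\]
This is nonnegative for $k\ge3$, because $B_{k-1}=0$. For $k=2$, Jensen's inequality gives $[\gamma]\ge e^{-(z+u)/2}\ge e^{-z/2-3/4}$. The function $X_1(z)e^{-z/2-3/4}$ is log-concave. It exceeds $0.0537$ at $z=5/8$ and $0.058$ at $z=3/2$, so it exceeds $0.0537$ on $J$. By \eqref{B1}, $\gamma(u)[B_1]\le0.777\cdot0.067<0.0521$. This proves the claim.

Since $[A_0]=\mu_0$, induction gives $[A_k]>0$. With the positive slopes outside $J$, each $A_k$ is an increasing bijection, and (i) follows.

\subsection{Part (ii)}

Take $L_0=\mu_0$ and $L_1=0.273$. For $k\ge2$, on $J$,
\[
X_k'=S'\gamma^k+S\,k(1-\gamma)\gamma^{k-1}\le L_k:=0.201\,\gamma(1)^k+\frac{m_k}e,\qquad m_k=\max_{0\le y\le g}k(1-y)y^{k-1}.
\]
Here we used $S\le1/e$, and $S'\le0$ for $u\ge1$. The slope outside $J$ obeys the same bound, since $\mu_k\le k(1-g)g^{k-1}/e$. We have $m_2=1/2$, $m_3=4/9$, $m_4=27/64$, and $m_k=k(1-g)g^{k-1}$ for $k\ge5$. Thus
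\[
\sum_{k\ge2}m_k=\frac12+\frac49+\frac{27}{64}+g^4\Big(4+\frac1{1-g}\Big)<4.46,
\]
and
\[
\sum_{k\ge1}L_k<0.273+0.201\,e\,\gamma(1)^2+4.46/e<2.14 .
\]

\subsection{Part (iii)}

Let $U=3/2-\varepsilon$, where $0\le\varepsilon<1/2$, and let $v$ be as in Lemma~\ref{lem:bar}. Since
\[
S(U)\ge S(3/2)>0.3346>S(5/8),
\]
we have $v>5/8$. Hence $u(t)\in[v,U]\subset J$.

By \eqref{cons} and Lemma~\ref{lem:bar},
\[
1-\frac23u(t)=\sum_{k\ge0}\Big(\frac1{q_k}-\frac23\Big)x_k(t)\ge S(U)\Big[\Big(\frac1{q_0}-\frac23\Big)+\gamma(v)\Big(\frac1{q_1}-\frac23\Big)\Big].
\]
All terms are nonnegative by \eqref{rint}. Let $u(t)$ approach $U$, and use $S(U)>1/3$ and $\gamma(v)>0.4647$. This gives
\begin{equation}\label{budget}
\frac1{q_0}\le\frac23+2\varepsilon,\qquad\frac1{q_1}\le\frac23+4.31\,\varepsilon .
\end{equation}
By \eqref{B1} and \eqref{budget},
\[
\frac{|B_1'(u(t))|}{q_1}\le\max_{\varepsilon}\,(0.067-0.21\varepsilon)\Big(\frac23+4.31\varepsilon\Big)<0.051 .
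\]

It remains to bound $B_0'=0.07-S'$. We claim that $|B_0'|\le0.196-0.214\varepsilon$ on $[v,U]$. The concave increasing function $-S'$ lies below its tangent at $5/4$, so
\[
B_0'(u)\le0.07-S'(U)\le0.07+e^{-5/4}\Big(\frac14+\frac34\Big(\frac14-\varepsilon\Big)\Big)\le0.196-0.214\varepsilon .
\]
For the opposite sign there are two cases. If $\varepsilon\le0.3$, then
\[
-B_0'(u)\le S'(5/8)-0.07<0.131\le0.196-0.214\varepsilon .
\]
If $\varepsilon>0.3$, then $S(U)>S(1.2)>S(0.8)$, so $v>0.8$. In that case $-B_0'(u)\le S'(0.8)-0.07<0.02$, which is again below $0.196-0.214\varepsilon$. This proves the claim. Finally, by \eqref{budget},
\[
\frac{|B_0'(u(t))|}{q_0}\le\max_{\varepsilon}\,(0.196-0.214\varepsilon)\Big(\frac23+2\varepsilon\Big)<0.17 .
\]
This completes the proof. \hfill$\square$

\end{document}
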